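# How Much Drift Can General Function Approximation Tolerate? Minimax Dynamic Regret and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much nonstationarity a reinforcement learning (RL) agent can tolerate under general function approximation. Consider a Bellman complete class of bounded span, with eluder dimension $d$ and log covering number $\ell$, in an environment that moves by at most $L$ per episode. When $d\gtrsim\ell$ and both are at least polylogarithmic, the minimax dynamic regret over $K$ episodes of horizon $H$ is $HK\min\{1,\sqrt{d\ell/K}+\sqrt d\,(\ell L)^{1/3}\}$, up to absolute constants. The tolerable drift is therefore $\sqrt d$ times smaller than the tabular and linear theory suggests. We also prove a coding theorem that gives the long-run regret of a family of classes with its exact leading constant. It shows that regret can jump from nearly zero to a constant when the drift rate grows by a factor $1+o(1)$.**

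## I. Introduction

In episodic reinforcement learning, an agent repeatedly interacts with an unknown Markov decision process (MDP). In many applications the rewards and transitions change between episodes. Performance is then measured by dynamic regret, which compares the agent with the best policy of each episode. A basic question, raised in [1], is how fast the environment may change before the agent can no longer follow it.

For structured models, the answer follows a simple rule. If accuracy $\varepsilon$ requires $n(\varepsilon)$ samples in a stationary environment, then the tolerable drift per episode is about $\varepsilon/n(\varepsilon)$. The agent only has to finish learning before the values move by $\varepsilon$. Up to logarithmic and horizon factors, this rule describes multi-armed bandits [3], tabular MDPs [4], linear bandits [5] and agnostic classification [6].

Feng et al. [1], [2] began the study of nonstationary RL with general function approximation. They assumed realizability, completeness and bounded eluder-type dimension, and obtained average regret of order $L^{1/4}$ for drift rate $L$. They gave no matching lower bound. In their setting $n(\varepsilon)\approx d\ell/\varepsilon^2$, so the rule predicts a tolerable drift of $\varepsilon^3/(d\ell)$. We show that this prediction is false. Our contributions are as follows.

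First, we determine the minimax dynamic regret in $d,\ell,H,K$ and $L$ simultaneously, up to absolute constants, for classes of bounded span (Theorems 1 and 2). The tolerable drift is $\Theta(\varepsilon^3/(d^{3/2}\ell))$. The lower bound holds whether the rewards or the transitions drift, and even when the optimal policy never changes.

Second, we show that regret need not degrade gradually as the drift grows. Given a nondecreasing Lipschitz profile $\Psi$, we construct a class whose optimal long-run regret is essentially $\Psi((3L\log M)^{1/3})$, where $M$ is a codebook size (Theorem 3). A steep profile produces a sharp threshold (Corollary 2). Convex classes containing a constant function have no such threshold.

The main technical idea is that drift can conceal information as well as make it obsolete. We attach to a large reward a faint signature, spread over all other actions, that identifies where the reward is. The signatures keep the eluder dimension small. Each location has many signatures, and the environment can move between them quickly because they are faint. If fresh signatures arrive at a rate above the capacity of the reward channel, the observations reveal almost nothing about the location. Below capacity, the agent can decode it.

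### A. Related Work

**Dynamic Regret with Structured Models:** Rates of order $L^{1/3}$ appear in [3]–[5]. Wei and Luo [7] attain this exponent without knowing the drift, including in linear MDPs, by using a base algorithm only where the environment is nearly stationary. Weighted estimators for parametric models are analyzed in [8]. These results do not determine the dependence on the complexity of a nonlinear class.

**General Function Approximation:** The eluder dimension is due to [10], and [14] separates it from generalized linear representations. Our algorithm is GOLF [9] with restarts, a close relative of SW-OPEA [2]. Its analysis combines [9], [10] with the near-stationarity idea of [7]. The principal novelty of this paper lies in Theorems 2 and 3. For adversaries with no speed limit, [11] shows that the convex hull of the model class governs regret.

**Sources of the Construction:** A factor $\sqrt d$ also appears for misspecified linear models [12], [13]. In our construction, every episode is exactly realizable and complete. Concealment by a random key comes from Wyner's wiretap channel [15], and Lemma 3 is a soft-covering argument [16], [17] for an adaptive observer. Refreshing the key resembles proactive secret sharing [18].

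**Notation:** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Logarithms are natural, and $C$ denotes an absolute constant that may change between lines. For a sequence $\mathcal Z$ of points, $\|f\|_{\mathcal Z}^2=\sum_{z\in\mathcal Z}f(z)^2$. The indicator function of action $i$ is $\mathbf 1_i$.

## II. Preliminaries

### A. Nonstationary MDPs

There are $K$ episodes of $H$ steps, each starting at a fixed state $x_1$. At step $h$ of episode $k$, action $a$ in state $x$ gives a reward $\tilde r_h^k\in[0,1]$ with mean $r_h^k(x,a)$ and a next state drawn from $P_h^k(\cdot|x,a)$. The sequence of MDPs is fixed in advance, and the agent observes only its own trajectories.

Let $Q_h^{*,k}$ be the optimal action-value function of episode $k$. Let $V^{*,k}$ and $V^{\pi,k}$ be the optimal value and the value of policy $\pi$ at $x_1$. If the agent plays $\pi^k$, then

$$\mathrm{D\text{-}Regret}(K)=\sum_{k=1}^K\big(V^{*,k}-V^{\pi^k,k}\big).$$

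The sequence has *drift at most $(L_r,L_P)$* if, for all $k,h,x,a$,

$$|(r_h^{k+1}-r_h^k)(x,a)|\le L_r,\qquad \|(P_h^{k+1}-P_h^k)(\cdot|x,a)\|_1\le L_P .$$

The smallest such numbers are the average variation budgets of [1].

### B. Function Approximation

The agent is given $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, where functions in $\mathcal F_h$ map state-action pairs to $[0,H-h+1]$. Set $\mathcal F_{H+1}=\{0\}$, $V_f(x)=\max_a f(x,a)$ and $\mathcal T_h^kf=r_h^k+P_h^kV_f$.

**Assumption 1** (Realizability). *$Q_h^{*,k}\in\mathcal F_h$ for every $k$ and $h$.*

**Assumption 2** (Completeness). *$\mathcal T_h^kf\in\mathcal F_h$ for every $k$, $h$ and $f\in\mathcal F_{h+1}$.*

The class has *span at most $B$*, where $1\le B\le H$, if $\sup f-\inf f\le B$ for all $h$ and $f\in\mathcal F_h$. One may always take $B=H$. With $L=L_r+BL_P/2$, every $f\in\mathcal F_{h+1}$ satisfies

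$$\|\mathcal T_h^kf-\mathcal T_h^{k'}f\|_\infty\le L|k-k'|.\tag{1}$$

### C. Complexity Measures

**Definition 1** (Eluder dimension [10]). *A point $z$ is $\varepsilon$-independent of a sequence $\mathcal Z$ with respect to a class $\mathcal G$ if some $f,f'\in\mathcal G$ satisfy $\|f-f'\|_{\mathcal Z}\le\varepsilon<|f(z)-f'(z)|$. The eluder dimension $\dim_E(\mathcal G,\omega)$ is the greatest length of a sequence in which, for some $\varepsilon\ge\omega$, each point is $\varepsilon$-independent of the earlier ones.*

Let $\mathcal N(\mathcal G,\omega)$ be the smallest size of a sup-norm $\omega$-cover contained in $\mathcal G$.

**Assumption 3** (Complexity). *For $\omega=1/(HK)$ and every $h$, $\dim_E(\mathcal F_h,\omega)\le d$ and $\log\mathcal N(\mathcal F_h,\omega)\le\ell$, where $d\ge1$ and $\ell\ge1+\log(HK)$.*

Up to a logarithm, only the range $\ell\lesssim d$ matters. Indeed, take a maximal $\omega$-independent sequence $\mathcal Z$. Then $\|f-f'\|_{\mathcal Z}\le\omega$ implies $\|f-f'\|_\infty\le\omega$. A grid on the values at $\mathcal Z$ gives $\log\mathcal N(\mathcal F_h,\omega)\le d\log(1+H\sqrt d/\omega)$.

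## III. Minimax Dynamic Regret

### A. Algorithm Restarted GOLF

In an epoch beginning at episode $\tau$, write $z_h^s=(x_h^s,a_h^s)$ and define

$$\mathcal L_h^k(g,f)=\sum_{s=\tau}^{k-1}\big(g(z_h^s)-\tilde r_h^s-V_f(x_{h+1}^s)\big)^2 .$$

**Algorithm 1** Restarted GOLF

1. Set $\beta=41B^2\ell$ and $W=\min\{K,\lceil(B^2\ell/L^2)^{1/3}\rceil\}$, with $W=K$ if $L=0$. Begin a new epoch every $W$ episodes.
2. In episode $k$, form the confidence set
$$\mathcal B^k=\Big\{f\in\mathcal F:\ \mathcal L_h^k(f_h,f_{h+1})\le\inf_{g\in\mathcal F_h}\mathcal L_h^k(g,f_{h+1})+\beta\ \text{ for all }h\Big\}.$$
3. Choose $f^k\in\mathcal B^k$ maximizing $V_{f_1}(x_1)$ to within $1/K$, and play its greedy policy. If $\mathcal B^k$ is empty, play any policy.

### B. Theoretical Guarantees

Proofs are deferred to the appendices.

**Theorem 1** (Upper bound). *Under Assumptions 1–3, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{D\text{-}Regret}(K)]\le CHK\Big(B\sqrt{d\ell/K}+\sqrt d\,(B^2\ell L)^{1/3}\Big).$$

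**Theorem 2** (Lower bound). *There is an absolute constant $C_0$ with the following property. Let $H\ge2$, $K\ge1$, $L_r,L_P\ge0$ and $L=L_r+L_P$. Suppose that*

$$\ell\ge C_0\log(HK),\qquad d\ge C_0\big(\ell+\log^2(HK)\big).$$

*Then there is a class $\mathcal F$ of span at most $2$, on at most two states and $O(K)$ actions, that satisfies Assumption 3 and is hard in the following sense. For every agent, some MDP sequence satisfying Assumptions 1–2, with drift at most $(L_r,L_P)$, forces*

$$\mathbb E[\mathrm{D\text{-}Regret}(K)]\ge\frac{HK}{C_0}\min\Big\{1,\ \sqrt{d\ell/K}+\sqrt d\,(\ell L)^{1/3}\Big\}.$$

*A single policy is optimal in all episodes of this sequence.*

The agent in Theorem 2 may know $\mathcal F,L_r,L_P$ and use unlimited computation. Since regret never exceeds $HK$, the two theorems match.

**Corollary 1.** *In the range of Theorem 2, the minimax dynamic regret, in the worst case over classes of span at most $2$, is*

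$$\Theta\Big(HK\min\big\{1,\ \sqrt{d\ell/K}+\sqrt d\,(\ell L)^{1/3}\big\}\Big).$$

*In particular, for $\varepsilon$ below an absolute constant and $K\ge Cd\ell/\varepsilon^2$, the largest drift that permits regret $\varepsilon HK$ is $\Theta(\varepsilon^3/(d^{3/2}\ell))$.*

**Compare to LSVI-Nonstationary and SW-OPEA:** For linear MDPs, take $\ell=\widetilde O(d)$ and $B=H$. The transition-drift terms in [1] and [2] are $\widetilde O(H^2Kd^{5/4}L_P^{1/4})$ and $\widetilde O(H^2Kd^{3/4}L_P^{1/4})$. Theorem 1 gives $\widetilde O(H^2Kd^{5/6}L_P^{1/3})$, which is smaller whenever those bounds are nontrivial. Theorem 2 shows that neither $5/6$ nor $1/3$ can be improved for general classes.

**Compare to linear bandits:** On a fixed action set, an adversarial linear bandit algorithm has static regret $\widetilde O(d\sqrt W)$ in $W$ rounds [19]. Restarting it adds at most $2LW$ per round, giving dynamic regret $\widetilde O(Kd^{2/3}L^{1/3})$ for large $K$, as in [5]. Up to logarithms, a nonlinear class with the same eluder dimension and log covering number can force $Kd^{5/6}L^{1/3}$.

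## IV. A Coding Theorem for Tracking

We now take $H=1$, with $A$ actions and Bernoulli rewards. An *$L$-path* in a class $\mathcal G$ of mean-reward functions is a sequence $g^k\in\mathcal G$ with $\|g^{k+1}-g^k\|_\infty\le L$. The optimal long-run regret is

$$\mathsf R(\mathcal G,L)=\limsup_{K\to\infty}\frac1K\ \inf_{\text{agents}}\ \sup_{L\text{-paths}}\mathbb E[\mathrm{D\text{-}Regret}(K)].$$

### A. The Function Class

Let $J=[A]\times[M]$ be a set of *keys*. Action $i$ *owns* the $M$ keys with first coordinate $i$. Each key $j$ has a codeword $w_j\in\{\pm1\}^A$. We fix the codebook supplied by Lemma 1 in Appendix B, which requires $A\ge A_0$ for an absolute constant $A_0$.

Let $\rho\ge1$. Let $\Psi:[0,\frac12]\to[0,\frac14]$ be nondecreasing and $\rho$-Lipschitz, with $\Psi(0)=0$. Call $c\in\mathbb R_{\ge0}^J$ *admissible* if $\|c\|_1\le\frac12$ and $c$ is supported on at most two keys with a common owner $o(c)$. The owner of $c=0$ is arbitrary. Define

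$$g_c(a)=\begin{cases}\frac12+\frac12\sum_jc_jw_j(a),&a\ne o(c),\\[2pt] \frac12+\frac12\|c\|_1+\Psi(\|c\|_1),&a=o(c),\end{cases}$$

and let $\mathcal G_\Psi=\{g_c:c\text{ admissible}\}$. The owner is optimal, and every other action loses at least $\Psi(\|c\|_1)$. Lemma 2 shows that

$$\dim_E(\mathcal G_\Psi,\omega)\le C\big(\rho^2+\log M+\log A\,\log(A/\omega)\big).$$

### B. Theoretical Guarantees

The critical amplitude has an information-theoretic meaning. Replacing one codeword of amplitude $\alpha$ by another takes $\alpha/L$ rounds. Over its rise and fall, a codeword can convey about $\alpha^3/(3L)$ nats through the rewards. Its key has entropy $\log M$. These quantities are equal at

$$\alpha_L=(3L\log M)^{1/3}.$$

**Theorem 3** (Coding theorem). *Let $A\ge A_0$, $0<\eta\le\frac12$, $1\le\rho\le A^{1/4}$ and $\log M\ge64\eta^{-2}\log A$. For every $L\ge A^{-1/4}$ with $\alpha_L\le\eta/8$,*

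$$(1-\eta)\,\Psi\big((1-\eta)\alpha_L\big)\ \le\ \mathsf R(\mathcal G_\Psi,L)\ \le\ \Psi\big((1+\eta)\alpha_L\big)+125\,\alpha_L .$$

Thus the regret curve follows any prescribed profile wherever $\Psi(\alpha_L)\gg\alpha_L$. For example, let $\Psi(x)=\min\{\rho x,\frac14\}$, with $\rho\to\infty$, $\eta\to0$ and $\rho\alpha_L\le\frac18$. Then

$$\mathsf R(\mathcal G_\Psi,L)=(1+o(1))\,\rho\,(3L\log M)^{1/3}.$$

With $\rho\asymp\sqrt d$ and $\log M\asymp\ell$, the drift term of Theorem 2 therefore persists for a fixed class as $K\to\infty$. A steep profile gives a different behavior.

**Corollary 2** (Sharp threshold). *For every sufficiently large integer $\rho$, there is a class $\mathcal G$ with $\dim_E(\mathcal G,\omega)=O(\rho^2+\log\rho\,\log(1/\omega))$, together with drift rates $L_-<L_+$ such that $L_+/L_-\to1$ as $\rho\to\infty$ and*

$$\mathsf R(\mathcal G,L)\le\frac{125\log\rho}{\rho}\quad\text{for }L\le L_-,\qquad \mathsf R(\mathcal G,L)\ge\frac14-o(1)\quad\text{for }L\ge L_+ .$$

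**Compare to convex classes:** Suppose $\mathcal G$ is convex and contains a constant function $g_0$. Given an $L$-path, keep each observed reward with probability $\lambda\in(0,1)$, and otherwise replace it by a Bernoulli sample of mean $g_0$. This simulates a $\lambda L$-path in $\mathcal G$ whose gaps are multiplied by $\lambda$. Hence $\mathsf R(\mathcal G,L)\le\mathsf R(\mathcal G,\lambda L)/\lambda$, and no jump is possible.

## V. Conclusion

For Bellman complete classes of bounded span, the tolerable drift is $\Theta(\varepsilon^3/(d^{3/2}\ell))$, and restarted optimism attains it. For individual nonlinear classes, tracking can fail abruptly at a rate set by channel capacity.

When the span $B$ grows with $H$, our bounds differ by a factor of at most $O(B)$. Algorithm 1 uses the drift rate and is not claimed to be computationally efficient. The hard classes have many actions and are obtained by random coding.

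## Appendix A: Proof of Theorem 1

Fix an epoch starting at $\tau$. Put $\mathcal T_h=\mathcal T_h^\tau$ and $\zeta=L(W-1)$. The choice of $W$ gives $(W-1)\zeta^2\le B^2\ell$ and $\zeta\le(B^2\ell L)^{1/3}$.

**Concentration.** For $g\in\mathcal F_h$ and $f\in\mathcal F_{h+1}$, let $D_s=(g-\mathcal T_hf)(z_h^s)$. By (1),

$$\tilde r_h^s+V_f(x_{h+1}^s)=\mathcal T_hf(z_h^s)+\delta_s+\xi_s,$$

where $|\delta_s|\le\zeta$ and $\xi_s$ is a martingale difference with conditional range at most $2B$. By Hoeffding's lemma, $\exp\big(\frac1{8B^2}\sum_s(2D_s\xi_s-D_s^2/4)\big)$ is a supermartingale.

Apply Markov's inequality and a union bound over $h$ and over pairs from the $\omega$-covers. Moving a pair to the covers changes each of $D_s$ and $\xi_s$ by at most $2\omega$, so it changes each summand by at most $13H\omega$. Hence, with probability at least $1-He^{-\ell}\ge1-1/K$,

$$\sum_{s=\tau}^{k-1}\big(2D_s\xi_s-D_s^2/4\big)\le24B^2\ell+13\qquad\text{for all }h,g,f.$$

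Call this event $\mathcal E_k$. It is determined before episode $k$. Since $2D_s\delta_s\le D_s^2/4+4\zeta^2$, on $\mathcal E_k$ we have

$$\mathcal L_h^k(g,f)-\mathcal L_h^k(\mathcal T_hf,f)=\sum_s\big(D_s^2-2D_s(\delta_s+\xi_s)\big)\ge\tfrac12\sum_sD_s^2-\beta.\tag{2}$$

**Optimism.** On $\mathcal E_k$, inequality (2) gives $Q^{*,\tau}\in\mathcal B^k$. Set $D_h^k=f_h^k-\mathcal T_hf_{h+1}^k$ on $\mathcal E_k$, and $D_h^k=0$ otherwise. By completeness and (2), $D_h^k$ is a difference of two members of $\mathcal F_h$, and

$$\sum_{s=\tau}^{k-1}D_h^k(z_h^s)^2\le4\beta.\tag{3}$$

Backward induction with (1) gives $V^{*,k}\le V^{*,\tau}+H\zeta$. Let $\mathbb E_k$ denote expectation given the earlier episodes. Telescoping along the greedy trajectory gives

$$V_{f_1^k}(x_1)-V^{\pi^k,k}=\sum_h\mathbb E_k\big[(f_h^k-\mathcal T_h^kf_{h+1}^k)(z_h^k)\big].$$

On $\mathcal E_k$, the regret of episode $k$ is therefore at most $1/K+2H\zeta+\sum_h\mathbb E_k|D_h^k(z_h^k)|$.

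**Summing the errors.** Fix $h$ and $\varepsilon\in[\omega,2B]$. Process in order the episodes with $|D_h^k(z_h^k)|>\varepsilon$. Append $z_h^k$ to the first list, possibly empty, on which $D_h^k$ has norm at most $\varepsilon$. By (3), at most $4\beta/\varepsilon^2+1\le8\beta/\varepsilon^2$ lists are used. Each is an $\varepsilon$-independent sequence, so it has length at most $d$. Integrating this count above $\varepsilon=\sqrt{8\beta d/W}$ yields

$$\sum_k\min\{|D_h^k(z_h^k)|,2B\}\le6\sqrt{\beta dW}.$$

The function $D_h^k$ has span at most $2B$. For $k>\tau$, (3) thus gives $\|D_h^k\|_\infty\le2B+2\sqrt{\beta/(k-\tau)}$. Consequently $\sum_{k>\tau}|D_h^k(z_h^k)|\le10\sqrt{\beta dW}$ over the epoch.

There are at most $2K/W$ epochs. Charge regret $H$ to the first episode of each epoch and to every episode where $\mathcal E_k$ fails. The total expected regret is at most

$$H+1+2HK\zeta+\frac{2K}{W}\Big(H+10H\sqrt{\beta dW}\Big).$$

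The theorem follows from $1/W\le\sqrt{\beta/W}\le7\max\{B\sqrt{\ell/K},(B^2\ell L)^{1/3}\}$. ∎

## Appendix B: The Codebook and the Complexity of the Class

Let $\mu$ be the uniform distribution on $\{\pm1\}^A$. Let $\mu_i$ be the law of the codeword of a uniformly random key owned by $i$.

For a set $S$ of $n$ actions, call a key $j$ *exceptional* if there are three other keys and two actions $i,i'$ with the following property. Restricted to $S\setminus\{i,i'\}$, the word $w_j$ is at Euclidean distance less than $\sqrt n/2$ from the span of the all-ones vector and the three other words. Call those keys and actions its *witnesses*.

**Lemma 1.** *There is an absolute $A_0\ge14$ such that, for all $A\ge A_0$ and $M\ge2$, some codebook has the following properties.*

- **(P1)** *For every $i$ and every halfspace $E$, $\mu_i(E)\ge(1-1/A)\mu(E)-A^5/M$.*
- **(P2)** *Every set of $n\ge300\log(AM)$ actions has at most $256\log A$ exceptional keys.*
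- **(P3)** *Every nonempty set $J'$ of at most four keys satisfies $\big|\frac1A\sum_a\prod_{j\in J'}w_j(a)\big|\le\nu$, where $\nu=4\sqrt{\log(AM)/A}$.*

*Proof.* Choose all signs independently and uniformly.

For (P1), only $\mu(E)>A^5/M$ matters. The multiplicative Chernoff bound then gives failure probability at most $e^{-A^3/2}$ for each pair $(i,E)$. By Sauer's lemma, halfspaces define at most $2^{(A+1)^2}$ subsets of the cube.

For (P2), fix $S$, a key and its witnesses. If they satisfy the definition, the restricted word has squared projection at least $n-2-n/4\ge n/2$ on a subspace of dimension at most four. Condition on the other words and apply Hoeffding's inequality to an orthonormal basis of this subspace. The probability is at most $8e^{-n/16}$.

Let $r=\lceil64\log A\rceil$. If there are more than $4(r-1)$ exceptional keys, we can select $j_1,\dots,j_r$ so that each differs from all earlier selected keys and their witnesses. The events for $j_1,\dots,j_{t-1}$ then do not involve $w_{j_t}$, so the probability bounds multiply. A union bound over $S$, the keys and the witnesses gives

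$$A^n\big(8|J|^6e^{-n/16}\big)^r\le A^ne^{-rn/32}\le A^{-n}.$$

The sum over $n$ is at most $2/A$.

For (P3), Hoeffding's inequality gives total failure probability at most $2|J|^{-4}$. For large $A_0$, the three failure probabilities sum to less than one. ∎

**Lemma 2.** *Let $\mathcal G=\{g+\gamma:g\in\mathcal G_\Psi,\ 0\le\gamma\le H'\}$, where $0\le H'\le H$. For $0<\omega\le1$,*

$$\log\mathcal N(\mathcal G,\omega)\le2\log(AM)+3\log(8\rho H/\omega),$$

$$\dim_E(\mathcal G,\omega)\le C\big(\rho^2+\log M+\log A\,\log(AH/\omega)\big).$$

*Proof.* For the cover, choose two keys, round their coefficients down to multiples of $\omega/(8\rho)$, and round $\gamma$ down to a multiple of $\omega/2$.

For the eluder dimension, write

$$g_c=\tfrac12+\tfrac12\sum_jc_jw_j+s(c)\mathbf 1_{o(c)}.$$

Here $0\le s(c)\le\frac34$ and $s(0)=0$. On vectors with a given owner, $s$ is $2\rho$-Lipschitz for $\|\cdot\|_1$.

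Take an integer $n\ge\max\{6400\rho^2,300\log(AM)\}$. Suppose $a_1,\dots,a_{2n}$ is an $\varepsilon$-independent sequence for some $\varepsilon\ge\omega$. Its actions are distinct, so $2n\le A$. Let $T$ be the set of exceptional keys for $S=\{a_1,\dots,a_n\}$, and let $I$ be the set of their owners.

For $t>n$, independence is witnessed by a difference

$$D_t=\gamma+\tfrac12\sum_j(c_j-c_j')w_j+s(c)\mathbf 1_{o(c)}-s(c')\mathbf 1_{o(c')},\qquad|\gamma|\le H.$$

It involves at most four keys and satisfies $\|D_t\|_S\le\varepsilon$. Deleting the two owners from $S$ shows that

$$|c_j-c_j'|\le4\varepsilon/\sqrt n\qquad\text{for every }j\notin T.$$

Let $E_t$ collect the codeword terms with $j\notin T$ and the indicator terms at actions outside $I$. The codeword terms have total sup norm at most $8\varepsilon/\sqrt n$. Actions outside $I$ own no key in $T$, so the indicator part has $\ell_1$ norm at most $32\rho\varepsilon/\sqrt n$. Hence $\|E_t\|_\infty\le\varepsilon/2$, and the norm of $E_t$ on $a_1,\dots,a_{2n}$ is at most $12\varepsilon$.

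The remainder is linear in a small, fixed set of features:

$$D_t-E_t=\langle\varphi(\cdot),\theta_t\rangle,\qquad\varphi=\big(1,(w_j)_{j\in T},(\mathbf 1_i)_{i\in I}\big).$$

These features lie in $[-1,1]^p$ with $p\le C\log A$, and $\|\theta_t\|_2\le3H$. The remainder has norm at most $13\varepsilon$ on the predecessors of $a_t$, and absolute value greater than $\varepsilon/2$ at $a_t$.

Set $\lambda=(\omega/(3H))^2$ and $\Sigma_t=\lambda\,\mathrm{Id}+\sum_{t'<t}\varphi(a_{t'})\varphi(a_{t'})^\top$. Then $\theta_t^\top\Sigma_t\theta_t\le170\varepsilon^2$. Cauchy–Schwarz gives $\varphi(a_t)^\top\Sigma_t^{-1}\varphi(a_t)\ge1/680$ for every $t>n$. Therefore

$$(1+1/680)^n\le\frac{\det\Sigma_{2n+1}}{\det\Sigma_1}\le(1+A/\lambda)^p .$$

This forces $n\le C\log A\,\log(AH/\omega)$, which proves the claim. ∎

## Appendix C: Concealment by Key Refreshing

A *schedule* of length $n$ consists of $q\le2n$ nonnegative sequences $b_v(k)$, $k\in[n]$, at most two of which are nonzero at any $k$. It defines a random path as follows. Draw an action $i$ uniformly. Draw keys $j_v$ independently and uniformly among those owned by $i$. In round $k$, use the vector $c^k$ obtained by placing weight $b_v(k)$ on $j_v$ for each $v$.

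**Lemma 3.** *Let $0<\eta\le\frac12$ and $\log M\ge64\eta^{-2}\log A$. Suppose that*

$$\sum_vb_v(k)\le\eta/8\ \text{ for all }k,\qquad\sum_kb_v(k)^2\le2(1-\eta)\log M\ \text{ for all }v.$$

*Then any agent, even one that knows the codebook and the schedule, plays $i$ during the $n$ rounds with probability at most $7n/A$.*

*Proof.* We may assume that the agent is deterministic. Encode rewards as $Y_k\in\{\pm1\}$. Modify the environment so that $Y_k$ has conditional mean $\sum_vb_v(k)w_{j_v}(a_k)$ at every action, including $i$. This does not change the probability of ever playing $i$.

Fix $i$. We replace the words, one at a time, by independent draws from $\mu$, and show that each replacement changes the law of $Y=(Y_1,\dots,Y_n)$ by at most $3/A$ in total variation.

Condition on all words except the $v$-th. Let $P_w$ be the law of $Y$ when that word is $w$, and let $P_0$ be the law when it is the zero vector. Let $\sigma_k$ be the contribution of the other words to the mean of $Y_k$. The likelihood ratio is

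$$\Lambda_w(y)=\frac{P_w(y)}{P_0(y)}=\prod_k(1+Z_k),\qquad Z_k=\frac{b_v(k)\,w(a_k)\,y_k}{1+\sigma_ky_k}.$$

**The likelihood ratio is rarely large.** Put $\alpha=\eta/8$ and $p=\eta/4$. Since $b_v(k)+|\sigma_k|\le\alpha$, we have $|Z_k|\le\alpha$. Under $P_0$, given the past, $Z_k$ has mean zero and second moment at most $b_v(k)^2/(1-\alpha^2)$. Taylor's theorem gives

$$(1+z)^{1+p}\le1+(1+p)z+\frac{p(1+p)}{2(1-\alpha)}z^2\qquad(|z|\le\alpha).$$

It follows that

$$\log\mathbb E_0\Lambda_w^{1+p}\le\frac{p(1+p)(1-\eta)}{1-2\alpha}\log M\le p(1-\eta/2)\log M.$$

With $\Theta=M/A^6$, every $w$ therefore satisfies

$$P_w(\Lambda_w>\Theta)\le\Theta^{-p}\,\mathbb E_0\Lambda_w^{1+p}\le A^{3\eta/2}M^{-\eta^2/8}\le1/A.\tag{4}$$

**Its level sets are halfspaces.** Fix $y$. This fixes every $a_k$ and $\sigma_k$, however adaptive the agent is. Then $\log\Lambda_w(y)$ is a sum of functions of single coordinates of $w$, so it is affine on the cube. Apply (P1) to $\{w:\Lambda_w(y)>t\}$ and integrate over $0<t<\Theta$. This gives

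$$\mathbb E_\mu\Lambda_w(y)-\mathbb E_{\mu_i}\Lambda_w(y)\le\mathbb E_\mu(\Lambda_w(y)-\Theta)^++\frac1A\mathbb E_\mu\Lambda_w(y)+\frac1A .$$

The right side is nonnegative, so it also bounds the positive part of the left side. Multiply by $P_0(y)$ and sum over $y$. By (4), the total variation distance is at most $3/A$.

After all replacements, the law of the played actions does not depend on $i$. Under that law, a uniformly random $i$ is played with probability at most $n/A$. The original probability is thus at most $(n+3q)/A\le7n/A$. ∎

Our schedules use the tent functions $\Delta_v(k)=(1-|k-vm|/m)^+$, for an integer $m\ge1$ and $v=0,\dots,\lceil n/m\rceil$. At most two are nonzero at a time. On $[n]$ they satisfy

$$\sum_v\Delta_v(k)=1,\qquad\sum_v|\Delta_v(k+1)-\Delta_v(k)|\le\frac2m,\qquad\sum_k\Delta_v(k)^2\le\frac{2m^2+1}{3m}\le m.\tag{5}$$

## Appendix D: Proof of Theorem 2

For a small absolute constant $\kappa>0$, choose

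$$A=A_0K,\quad M=\lfloor e^{\ell/4}\rfloor,\quad\rho=\min\{\kappa\sqrt d,\,4\sqrt K\},\quad\Psi(x)=\min\{\rho x,\tfrac14\}.$$

If $C_0$ is large enough, then $\rho\ge4$ and $\log M\ge\max\{\ell/5,\,256\log A\}$. Moreover, the two bounds of Lemma 2 at $\omega=1/(HK)$ are at most $\ell$ and $d$.

**A single bandit.** Let $L'=L/4$. We use two schedules of length $K$.

- The stationary schedule has one sequence, constantly equal to $\alpha=\min\{\frac1{16},\sqrt{\log M/K}\}$.
- If $L'>0$, the drifting schedule is $b_v=\alpha\Delta_v$, with $\alpha=\min\{\frac1{16},(L'\log M/2)^{1/3}\}$ and $m=\lceil\alpha/L'\rceil$.

In the drifting schedule, the owner's mean is constant, and by (5) every other mean moves by at most $\alpha/m\le L'$ per round. Also,

$$\sum_kb_v(k)^2\le\alpha^2m\le\alpha^3/L'+\alpha^2\le\log M.$$

Thus both schedules produce $L'$-paths and satisfy Lemma 3 with $\eta=\frac12$. With probability at least $\frac12$, the agent never plays the owner. Its expected regret is therefore at least $K\Psi(\alpha)/2$.

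If $\rho=4\sqrt K$, the stationary schedule has $\Psi(\alpha)=\frac14$. Otherwise $\rho=\kappa\sqrt d$. In either case, the schedule with the larger amplitude forces regret

$$\Omega\Big(K\min\big\{1,\ \sqrt{d\ell/K}+\sqrt d\,(\ell L)^{1/3}\big\}\Big).\tag{6}$$

**Embedding into an MDP.** Draw an independent path $(g_h^k)_k$ from this schedule for each step $h$.

If $L_r\ge L/2$, use one state and Bernoulli rewards with means $g_h^k(a)$. Set

$$\mathcal F_h=\{g+\gamma:\ g\in\mathcal G_\Psi,\ 0\le\gamma\le H-h\}.$$

Otherwise $L_P\ge L/2$. Use states $\{0,1\}$ and reward $r(x,a)=x$. Let the next state be Bernoulli with mean $g_h^k(a)$, so that the transition drift is at most $2L'\le L_P$. Set $\mathcal F_H=\{(x,a)\mapsto x\}$ and, for $h<H$,

$$\mathcal F_h=\{(x,a)\mapsto x+g(a)+\gamma:\ g\in\mathcal G_\Psi,\ 0\le\gamma\le H-h-1\}.$$

In both cases, the backup of the function with parameters $(g,\gamma)$ has parameters $(g_h^k,\ \max_ag(a)+\gamma)$, and the backups at the final steps also lie in the class. This proves completeness, and realizability follows by backward induction. The span is at most $2$. Differences of functions do not depend on $x$, so Lemma 2 gives Assumption 3. Playing the owner at each step is optimal in every episode.

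The expected MDP regret is the sum of the bandit regrets at $H$ or $H-1$ steps. At a given step, the other paths are independent and can be treated as the agent's internal randomness. Hence (6) applies to each such step. Some realization of the paths attains at least the average regret. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 2

The hypotheses of Theorem 3 imply

$$64\eta^{-2}\le\log M\le1/L\le A^{1/4},\qquad\frac{L}{\alpha_L}=\frac{\alpha_L^2}{3\log M}\le\frac\eta{100}.$$

In particular, the constant in (P3) satisfies $\nu\le6A^{-3/8}$.

### A. The Lower Bound

Set

$$\alpha=(1-\eta)\alpha_L,\qquad m=\lceil\alpha_L/L\rceil,\qquad R=\lceil\rho/L\rceil,\qquad n=\lceil4R/\eta\rceil.$$

Use the schedule $b_v(k)=\alpha\chi(k)\Delta_v(k)$, where $\chi(k)=\min\{1,(k-1)/R,(n-k)/R\}$.

By (5), a non-owner's mean moves by at most $\alpha/m+\alpha/(2R)\le L$ per round. The owner's mean moves by at most $(\rho+\frac12)\alpha/R\le L$. The path begins and ends at the constant function $\frac12$, so independent copies concatenate into an $L$-path. Each sequence satisfies

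$$\sum_kb_v(k)^2\le\tfrac23\alpha^2(m+1)\le(1-\eta)^2\big(2\log M+\tfrac43\alpha_L^2\big)\le2(1-\eta)\log M.$$

Apply Lemma 3 to each copy, conditionally on the past. Since $n\le9\rho/(\eta L)$, the owner is played with probability at most $7n/A\le\eta/2$. In at least $n-2R\ge(1-\eta/2)n$ rounds, every other action loses at least $\Psi(\alpha)$. The expected regret per round is therefore at least $(1-\eta/2)^2\Psi(\alpha)\ge(1-\eta)\Psi(\alpha)$.

### B. The Upper Bound

Fix an $L$-path $g^k=g_{c^k}$, and let $u_k=\max_ag^k(a)-\frac12$. The sequence $u_k$ is $L$-Lipschitz. In round $k$, any action has regret at most $u_k+\|c^k\|_1/2\le2u_k$.

For any set of at most four keys, expand the indicator of a sign pattern into products of words. By (P3), each pattern occurs on at least $A(1-15\nu)/16\ge3$ actions. Some action other than the two owners therefore matches the signs of $c^{k+1}-c^k$. This proves

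$$\|c^{k+1}-c^k\|_1\le2L.\tag{7}$$

It follows that **the owner is unchanged in round $k+1$ whenever $u_k>2L$**. Otherwise the supports would be disjoint, so $\|c^{k+1}\|_1\le2L$. The old owner's mean would then fall to at most $\frac12+L$, a drop of more than $L$.

Now set $\alpha=(1+\eta)\alpha_L$ and $m=\lfloor\alpha/L\rfloor-2$. Then $(1+\eta/2)\alpha_L\le mL\le\alpha-2L$.

**Lemma 4.** *There is a procedure using $5m$ rounds that, if $\|c^k\|_1\ge\alpha$ throughout, returns the common owner with probability at least $1-2/A$.*

*Proof.* Number the rounds $1,\dots,5m$, and call rounds $m+1,\dots,4m$ the *middle*. The owner is constant because $u_k\ge\alpha/2>2L$.

A *template* is a unit vector $\theta\in\mathbb R^{5m}$ proportional either to the indicator of the middle or to $(m-|k-k_0|)^+$ for some $k_0$ in the middle. We claim that some key $j$ and template $\theta$ satisfy

$$\sum_k\theta_kc_j^k\ \ge\ \sqrt{\tfrac23m^3L^2}\ \ge\ (1+\tfrac34\eta)\sqrt{2\log M}.\tag{8}$$

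The second inequality follows from the lower bound on $mL$. For the first, there are two cases.

Suppose that at some middle round $k_0$, all but at most $2L$ of the mass of $c^{k_0}$ lies on one key $j$. By (7),

$$c_j^k-\sum_{j'\ne j}c_{j'}^k\ge\alpha-4L-2L|k-k_0|.$$

Adding $\|c^k\|_1\ge\alpha$ gives $c_j^k\ge L(m-|k-k_0|)^+$. The template centered at $k_0$ proves (8).

Otherwise, two coefficients exceed $2L$ in every middle round. By (7), the support is constant there. One of its keys has average coefficient at least $\alpha/2$. The flat template then gives at least $\alpha\sqrt{3m}/2$, which again proves (8).

The procedure plays independent uniformly random actions and computes

$$Z(j,\theta)=\sum_k\theta_k\,w_j(a_k)\,Y_k,$$

where $Y_k\in\{\pm1\}$ encodes the reward. It returns the owner of a key that maximizes $Z$ over all keys and templates.

By (P3), $|\mathbb E[w_j(a_k)Y_k]-c_j^k|\le\nu/2+3/(2A)\le\nu$. Hence $\mathbb EZ(j,\theta)$ is within $\nu\sqrt{5m}\le1$ of $\sum_k\theta_kc_j^k$. By Hoeffding's inequality, a deviation of $Z$ by $t$ in a given direction has probability at most $e^{-t^2/2}$.

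Compare the statistics with $(1+\eta/2)\sqrt{2\log M}$, noting that $\frac\eta8\sqrt{2\log M}\ge1$. The pair in (8) fails to exceed this level with probability at most $M^{-\eta^2/64}\le1/A$. A pair with a different owner has mean at most $1$, so it reaches the level with probability at most $M^{-1-\eta/2}$. There are at most $A^2M$ such pairs, and $A^2M^{-\eta/2}\le1/A$. ∎

The agent repeats the following cycle.

1. Run the procedure of Lemma 4 and obtain an action $\hat\imath$.
2. Play $\hat\imath$ for $5m$ rounds. Let $\hat u$ be its average reward minus $\frac12$.
3. If $\hat u\ge30\alpha$, play $\hat\imath$ for $n'=\lceil\hat u/(2L)\rceil$ further rounds.

Call the first $10m$ rounds the *preparation*. Every mean moves by at most $10\alpha$ during it. Call the cycle *strong* if $\|c^k\|_1\ge\alpha$ throughout the preparation, and *weak* otherwise.

Condition on the history at the start of the cycle. Since $m\alpha^2\ge3\log M$, Hoeffding's inequality and Lemma 4 show that both of the following hold with probability at least $1-3/A$.

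- Throughout the preparation, $|\hat u-(g^k(\hat\imath)-\frac12)|\le11\alpha$.
- If the cycle is strong, then $\hat\imath$ is the owner throughout the preparation.

Assume that both hold. In a weak cycle, (7) and the Lipschitz property of $u_k$ give, throughout the preparation,

$$\|c^k\|_1\le21\alpha,\qquad u_k\le\Psi(\alpha)+10.5\alpha.\tag{9}$$

*Step 3 is skipped.* In a weak cycle, (9) bounds the regret per round by $\Psi(\alpha)+21\alpha$. In a strong cycle, $u_k\le41\alpha$, so the regret per round is at most $82\alpha$.

*Step 3 is executed.* Then $\hat\imath$ is the owner throughout the preparation. In a weak cycle, this holds because its mean is at least $\frac12+19\alpha$, whereas (9) bounds every non-owner's mean by $\frac12+10.5\alpha$. During step 3,

$$u_k\ge\hat u/2-11\alpha-L>2L.$$

The owner therefore stays fixed, and step 3 has no regret. The preparation costs at most

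$$20m(\hat u+11\alpha)\le28m\hat u\le56\alpha n'.$$

In all cases, the regret of the cycle is at most $\Psi(\alpha)+82\alpha$ times its length. A cycle lasts at most $2/L$ rounds. Failures thus add at most $6/(AL)\le\alpha_L$ per cycle in expectation, and the final incomplete cycle adds at most $2/L$. There are at most $K$ cycles, and $\alpha\le1.5\alpha_L$. Hence $\mathsf R(\mathcal G_\Psi,L)\le\Psi(\alpha)+125\alpha_L$, which completes the proof of Theorem 3. ∎

### C. Proof of Corollary 2

Choose

$$\eta=\frac1{\log\rho},\quad A=\rho^{16},\quad M=\lceil A^{64/\eta^2}\rceil,\quad x_0=\frac{\log\rho}{\rho},\quad\Psi(x)=\min\{\rho(x-x_0)^+,\tfrac14\}.$$

Define $L_\pm$ by $(1+\eta)\alpha_{L_-}=x_0$ and $(1-\eta)\alpha_{L_+}=(1+\eta)x_0$. Their ratio tends to one. Since $\log M=\Theta(\log^3\rho)$, both are $\Theta(\rho^{-3})$, and Theorem 3 applies to them for large $\rho$.

We have $\Psi(x_0)=0$ and $\Psi((1+\eta)x_0)=\frac14$. Therefore $\mathsf R(\mathcal G_\Psi,L_-)\le125x_0$ and $\mathsf R(\mathcal G_\Psi,L_+)\ge(1-\eta)/4$. Monotonicity in $L$ extends these bounds to the stated ranges, and Lemma 2 bounds the eluder dimension. ∎
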